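\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\X{\mathcal{X}}

\title{Perimeter-defense Game with Any Number of\\ Identical Defenders on Arbitrary Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game in which $N$ identical speed-limited defenders move on a closed curve and try to be near the point where an intruder crosses it. The payoff is the arc length from that point to the nearest defender. We determine the value for every $N$ and every initial configuration. The defenders are assumed to observe the intruder and are never consumed, but the shape of the curve, the obstacles, and the speed and dynamics of the intruder are arbitrary. First, we express the value as a supremum over finite chains of alternative attacks and give strategies for both sides. Second, we deduce that the value is the maximum of $N^2$ terms, each involving the positions of at most two defenders. This removes the exponential dependence on the team size. For any finite-state intruder, the discrete game is solved exactly in polynomial time. For a speed-limited intruder in a polygonal environment, the value is approximated in time polynomial in $N$, up to prescribed tolerances in distance and in intruder speed. Finally, we give a min--max formula for the smallest winning team, and we extend the winning condition to defenders of unequal speeds that cannot overtake each other.
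\end{abstract}

\section{Introduction}

Guards on a wall or a fence often cannot leave it, while the vehicle they must stop moves freely on one side. Whether they can hold the wall is a target-guarding problem in the sense of Isaacs~\cite{Isaacs}. Its \emph{game of kind} asks for the barrier between winning and losing states, and its \emph{game of degree} asks how large a margin can be enforced.

The version with defenders confined to the boundary is known as the perimeter-defense game. Shishika and Kumar~\cite{SK} solved it for one and for two defenders when the target is convex and the intruder has simple motion and is no faster than the defenders. They left faster intruders open, and proposed to replace a concave target by its convex hull. They also showed that the intruder may win even when it cannot reach any point of the perimeter first. Thus the usual test by dominance regions is not exact even in the simplest setting.

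There are two general ways to treat a larger team. One is to solve the game on a grid over the joint state. This accommodates complicated environments, but the grid grows exponentially with the number of players. The other is to combine the outcomes of small games. Matching on one vs.\ one outcomes~\cite{Chen} gives a conservative defense. The local game regions of Shishika, Paulos and Kumar~\cite{SPK} account for cooperation, but they are built on the convex solution of~\cite{SK}. For freely moving pursuers, Zhao and Ji~\cite{ZJ} explain the success of small coalitions by Helly's theorem. They also show that no bound on the coalition size survives slow pursuers or obstacles.

Several works go beyond a slow intruder and a convex target. Otte and Gro{\ss}~\cite{OG} derive the largest circumference that optimally placed defenders can hold against a faster attacker starting at the boundary. Abel et al.~\cite{Abel} study escape from a polygon. They give exact critical speeds for a few shapes, approximation algorithms, and bounds on the number of pursuers. They also prove that the game with one escaper and many pursuers is NP-hard in general domains.

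The discrete counterpart is the guarding game of Fomin et al.~\cite{Fomin}, which is complete for deterministic time $2^{O(n)}$ on directed graphs~\cite{SV}. It is polynomially solvable when the \emph{intruder} is confined to a path or a cycle~\cite{Fomin,Nagamochi}. The related spy game has been analyzed on paths and cycles~\cite{Spy1}, and its guard number is computable in polynomial time on trees~\cite{Spy2}.

This paper places no restriction on the intruder and uses only the cyclic order of the defenders. The main contributions are the following, for identical defenders that observe the intruder and are not consumed:
\begin{itemize}
\item[(i)] a formula for the value of the game with any number of defenders, together with an optimal defense and $\varepsilon$-optimal intrusion strategies (Theorems~\ref{thm:kind} and~\ref{thm:value});
\item[(ii)] an exact decomposition of the value into two-defender terms (Theorem~\ref{thm:value});
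\item[(iii)] an algorithm, polynomial in the team size, that is exact for finite models and approximate for simple motion in polygonal environments (Theorems~\ref{thm:alg} and~\ref{thm:approx}); and
\item[(iv)] a min--max formula for the number of defenders needed (Theorem~\ref{thm:size}).
\end{itemize}
Theorem~\ref{thm:hetero} extends the winning condition to unequal speeds when overtaking is impossible. The ``intruder'' may itself be a team. In that case we decide whether all intruders can be stopped, but not how many of them score otherwise.

The proofs borrow ideas from other areas. Our chains play the role of implication paths in 2-satisfiability~\cite{APT}. The reduction to pairs parallels the theory of constraints closed under a majority operation~\cite{JCC}. The defense strategies have the form of McShane's Lipschitz extension~\cite{McShane}. The formula for the team size is a periodic form of the height-function arguments of Mirsky~\cite{Mirsky} and Minty~\cite{Minty}.

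Section~\ref{sec:problem} defines the game, and Section~\ref{sec:game} solves it. Section~\ref{sec:comp} gives the algorithm. Section~\ref{sec:team} treats the composition of the team, and Section~\ref{sec:examples} works out two examples.

\section{Problem formulation}\label{sec:problem}

The perimeter is a closed curve of length $L$, with an $L$-periodic arc-length parameterization $\gamma:\R\to\R^2$. The numbers $b$ and $b+L$ represent the same point. There are $N\ge1$ defenders on the perimeter, each with speed at most $1$. They may coincide and pass each other, except in Section~\ref{sec:hetero}. A \emph{configuration} is a sequence $s=(s_i)_{i\in\Z}$ listing all representatives of their positions, with multiplicity and in order:
\begin{equation}\label{eq:config}
s_i\le s_{i+1},\qquad s_{i+N}=s_i+L .
\end{equation}
We write $s$ for the initial configuration and $s(t)$ for the one at time $t$.

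The state of the intruder lies in a metric space $\X$. Its dynamics are given by an arbitrary nonempty set $\Omega$ of continuous trajectories $\omega:[0,\infty)\to\X$ with a common initial state $x_0$. This set does not depend on the defenders. A \emph{history} $h$ is the restriction of some $\omega\in\Omega$ to an interval $[0,t]$, and we write $|h|=t$. The history of duration zero is denoted by $o$.

Each history has a possibly empty set $B(h)\subset\R$, with $B(h)+L=B(h)$, of points that are being breached at its final time. The payoff is the \emph{safe distance}
\begin{equation}\label{eq:payoff}
P=\sup\Big\{\min_i|s_i(t)-b|\;:\;t\ge0,\ b\in B(\omega|_{[0,t]})\Big\},
\end{equation}
with $P=0$ if no breach occurs. Given a blocking radius $r\ge0$, measured in arc length, the defenders \emph{win} if $P\le r$. Point capture is the case $r=0$.

If $B(h)$ is nonempty only at the first contact with the perimeter, then $P$ is the safe distance of~\cite{SK}. Obstacles, inertia, turning limits and deadlines of the intruder are encoded in $\Omega$ and $B$. For several intruders, $\X$ is their joint state space and $B$ collects all their breaches.

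Some results concern the \emph{simple-motion model}. There $\X$ is a closed subset of the plane that contains the perimeter, in which any two points $x,y$ are joined by a shortest path, of length $d(x,y)$. The set $\Omega$ consists of all paths in $\X$ from $x_0$ with speed at most $\nu$, where $\nu>0$ is arbitrary. We put $B(h)=\{b:\gamma(b)=h(|h|)\}$, so the intruder may touch the perimeter and choose when to cross.

A defender strategy assigns positions to histories, subject to the initial condition and the speed limit. This is a nonanticipative strategy in the sense of~\cite{EK}. The intruder strategies that we construct make finitely many decisions, each based on the past motion of the defenders. They therefore have a well-defined outcome against every defender strategy.

\paragraph{Problem 1:} Find the barrier, the value and the strategies for every $N$, and compute them without enumerating the configurations.

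\paragraph{Problem 2:} Find the smallest $N$ for which the defenders win from some initial configuration.

\section{$N$ vs.\ One Game}\label{sec:game}

We first put a metric on the histories and define a candidate for the value. We then construct a strategy for each side.

\subsection{Geometries}

The first lemma lets us treat the ordered positions as if they were the defenders themselves.

\begin{lemma}\label{lem:sort}
For any motion of the defenders, $s(t)$ can be indexed so that $s(0)=s$ and every $s_i(\cdot)$ is $1$-Lipschitz. The indexing at time $t$ depends only on the motion up to time $t$.
\end{lemma}
\begin{proof}
Let $z_j(t)$, $j\in\Z$, be the continuous representatives of the defenders' paths with $z_j(0)=s_j$ and $z_{j+N}=z_j+L$. Put
\[
c(u,t)=\#\{j\ge1:z_j(t)\le u\}-\#\{j\le0:z_j(t)>u\}.
\]
This function is nondecreasing and right-continuous in $u$, and its jump at $u$ is the number of $j$ with $z_j(t)=u$. In particular $c(u+L,t)=c(u,t)+N$. Hence $s_i(t)=\min\{u:c(u,t)\ge i\}$ lists the $z_j(t)$ as in \eqref{eq:config}. Since $c(u,0)=\max\{j:s_j\le u\}$, we have $s(0)=s$. The speed limit gives $c(u+|t-t'|,t')\ge c(u,t)$, and so $s_i(t')\le s_i(t)+|t-t'|$.
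\end{proof}

For histories $h,h'$, let $\tau(h,h')\le\min\{|h|,|h'|\}$ be the largest time up to which they agree. It exists by continuity. Define
\begin{equation}\label{eq:rho}
\rho(h,h')=|h|+|h'|-2\tau(h,h').
\end{equation}
Since $\tau(h,h'')\ge\min\{\tau(h,h'),\tau(h',h'')\}$, and both terms in the minimum are at most $|h'|$, the function $\rho$ satisfies the triangle inequality. It is the path metric of the tree of histories. Along one trajectory, $\rho$ is the elapsed time. Consequently, \emph{any real function of the history that is $1$-Lipschitz for $\rho$ prescribes an admissible motion for one defender.}

\begin{definition}
An \textbf{attack} is a pair $(h,b)$ with $b\in B(h)$. A \textbf{chain} of length $|C|=k\ge1$ is a sequence of attacks $C=((h_1,b_1),\dots,(h_k,b_k))$. Its \textbf{margin} between $u\in\R$ and $w\in\R$ is
\begin{equation}\label{eq:J}
J(C;u,w)=\min\Big\{b_1-u-|h_1|,\ \ \min_{1\le j<k}\frac{b_{j+1}-b_j-\rho(h_j,h_{j+1})}{2},\ \ w-b_k-|h_k|\Big\},
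\end{equation}
where the middle term is omitted if $k=1$.
\end{definition}

The attacks of a chain need not lie on one trajectory, and only one of them will be used to score. The outer terms in \eqref{eq:J} measure by how much defenders starting at $u$ and $w$ fall short. The middle terms measure how badly one defender must miss if it is responsible for two consecutive attacks, since it cannot tell them apart before time $\tau(h_j,h_{j+1})$.

There are only $k-1$ indices strictly between $i$ and $i+k$. This suggests the candidate value
\begin{equation}\label{eq:V}
V(s)=\sup\Big(\{0\}\cup\big\{J(C;s_i,s_{i+|C|}):\ i\in\Z,\ C\text{ a chain}\big\}\Big).
\end{equation}
The length of a chain is not bounded by $N$, so a chain may wind around the perimeter many times.

\subsection{Winning Regions}

The intruder plays a chain by following the common part of its histories. Where they separate, it looks at one defender and discards the attacks on one side. Algorithm~\ref{alg:intruder} states the rule, with the indexing of Lemma~\ref{lem:sort}.

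\begin{algorithm}[h]
\caption{Intruder control}\label{alg:intruder}
\begin{algorithmic}[1]
\State \textbf{Input}: a chain $C$ of length $k$ and an index $i$ with $J=J(C;s_i,s_{i+k})>0$
\State $p\gets1$, \ $q\gets k$
\While{$p<q$}
\State Choose $j\in\{p,\dots,q-1\}$ minimizing $\tau(h_j,h_{j+1})$, and let $t$ be the minimum
\State Follow $h_p$ until time $t$
\If{$s_{i+j}(t)\ge b_j+J+|h_j|-t$}
\State $q\gets j$
\Else
\State $p\gets j+1$
\EndIf
\EndWhile
\State Follow $h_p$ to its end
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:intruder}
If $J=J(C;s_i,s_{i+k})>0$ for a chain $C$ of length $k$, then Algorithm~\ref{alg:intruder} guarantees $P\ge J$ against every motion of the defenders. It makes at most $k-1$ decisions.
\end{lemma}
\begin{proof}
In each pass, the histories $h_p,\dots,h_q$ agree up to the chosen time $t$. The chosen times do not decrease, because each is a minimum over a smaller set than before. Thus the motion is admissible. Each pass reduces $q-p$.

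We claim that at every time $t$ of the play,
\begin{equation}\label{eq:inv}
s_{i+p-1}(t)+(|h_p|-t)\le b_p-J,\qquad s_{i+q}(t)-(|h_q|-t)\ge b_q+J .
\end{equation}
At $t=0$ this follows from the outer terms of \eqref{eq:J}. While $p$ and $q$ are fixed, it is preserved by Lemma~\ref{lem:sort}. At a decision time $t=\tau(h_j,h_{j+1})$, the middle term of \eqref{eq:J} gives
\[
b_j+J+(|h_j|-t)\ \le\ b_{j+1}-J-(|h_{j+1}|-t).
\]
If $s_{i+j}(t)$ is at least the left side, the second inequality of \eqref{eq:inv} holds with $q=j$. Otherwise $s_{i+j}(t)$ is below the right side, and the first inequality holds with $p=j+1$. In both cases the other inequality is unchanged. This proves the claim.

At the end $p=q$ and $t=|h_p|$, so $s_{i+p-1}(t)\le b_p-J$ and $s_{i+p}(t)\ge b_p+J$. These are consecutive terms of the configuration. Hence no defender is closer than $J$ to the breaching point $b_p$.
\end{proof}

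In particular, $V(s)\le L/2$. We next show that chains are the only way for the intruder to win.

Fix $r\ge V(s)$. Say that a chain of length $k$ \emph{leads to} the index $i$ if
\begin{equation}\label{eq:leads}
s_{i-k}+|h_1|<b_1-r,\qquad b_j+r+\rho(h_j,h_{j+1})<b_{j+1}-r\quad(1\le j<k).
\end{equation}
For $i\in\Z$, define
\begin{equation}\label{eq:sigma}
\sigma_i(h)=\inf\Big(\{s_i+|h|\}\cup\{b_k+r+\rho(h_k,h):\ C\text{ leads to }i,\ k=|C|\}\Big).
\end{equation}

\begin{lemma}\label{lem:defender}
If $r\ge V(s)$, then placing defender $i$ at $\gamma(\sigma_i(h))$, for $1\le i\le N$, is an admissible strategy. It guarantees $P\le r$.
\end{lemma}
\begin{proof}
Suppose that $C$ leads to $i$ and $b_k+r+|h_k|<s_i$. Together with \eqref{eq:leads}, this gives $J(C;s_{i-k},s_i)>r$, contradicting $r\ge V(s)$. Hence $\sigma_i(o)=s_i$. The function $\sigma_i$ is an infimum of $1$-Lipschitz functions and is finite at $o$, so it is finite and $1$-Lipschitz everywhere. The strategy is therefore admissible.

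Adding $L$ to all points $b_j$ turns the chains that lead to $i$ into those that lead to $i+N$. Thus $\sigma_{i+N}=\sigma_i+L$, and every $\sigma_i(h)$ represents the position of a defender.

Let $(h,b)$ be an attack. By periodicity, there is a largest index $i$ with $\sigma_i(h)<b-r$. Some member of the set in \eqref{eq:sigma} is then smaller than $b-r$. If it is $s_i+|h|$, the chain consisting of $(h,b)$ alone leads to $i+1$. If it comes from a chain leading to $i$, appending $(h,b)$ gives a chain leading to $i+1$. In either case $\sigma_{i+1}(h)\le b+r$. By the choice of $i$, also $\sigma_{i+1}(h)\ge b-r$. So a defender is within distance $r$ of $b$.
\end{proof}

The two lemmas solve the game of kind.

\begin{theorem}\label{thm:kind}
For every $N$, $\Omega$, $B$ and $r\ge0$, the defenders have a winning strategy from $s$ if $V(s)\le r$. If $V(s)>r$, the intruder has a strategy that guarantees $P>r$.
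\end{theorem}

\begin{remark}[Local game regions]
Let $n(u,w)$ be the supremum of the lengths of chains with $J(C;u,w)>r$, or zero if there are none. Since $J$ is nondecreasing in $w$, Theorem~\ref{thm:kind} says that the defenders win exactly when $n(s_i,s_j)\le j-i-1$ for all $i<j$. This has the form of the local game condition of~\cite{SPK}. The number of intruders in a region is replaced by the length of a chain, and regions longer than the perimeter are included.
\end{remark}

\subsection{Optimality of the Strategies}

For $1\le k\le N$, define the two-defender function
\begin{equation}\label{eq:Vk}
V_k(u,w)=\sup\Big(\{0\}\cup\big\{J(C;u,w+nL):\ n\in\{0,1,2,\dots\},\ |C|=k+nN\big\}\Big).
\end{equation}

\begin{theorem}\label{thm:value}
The game with payoff $P$ has the value $V(s)$. The defenders can guarantee $P\le V(s)$, and for every $\varepsilon>0$ the intruder can guarantee $P\ge V(s)-\varepsilon$. Moreover,
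\begin{equation}\label{eq:pairs}
V(s)=\max_{1\le i,k\le N}V_k(s_i,s_{i+k}).
\end{equation}
\end{theorem}
\begin{proof}
The guarantee for the defenders is Lemma~\ref{lem:defender} with $r=V(s)$. The guarantee for the intruder is trivial if $V(s)=0$, and otherwise follows from Lemma~\ref{lem:intruder}. For \eqref{eq:pairs}, translate each chain in \eqref{eq:V} by a multiple of $L$ so that $1\le i\le N$. Write its length as $k+nN$ with $1\le k\le N$, and use $s_{i+k+nN}=s_{i+k}+nL$.
\end{proof}

Equation \eqref{eq:pairs} does not say that two defenders are enough to win. All of them may be needed. It says that each constraint on the team involves at most two positions, and that the other defenders enter only through their number.

\begin{remark}[Information]
Neither side needs the current control of the other. Algorithm~\ref{alg:intruder} reads only positions. If the defenders apply \eqref{eq:sigma} to the history delayed by $\delta>0$, each position changes by at most $\delta$, so $P\le V(s)+\delta$.
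\end{remark}

\subsection{Special Cases}

Consider the simple-motion model and chains of length one. The best history is a shortest path, and the margin becomes
\[
\min\{b-s_i,\ s_{i+1}-b\}-d(x_0,\gamma(b))/\nu .
\]
This is the quantity maximized in the two vs.\ one game of~\cite{SK}. It is positive for some $i$ and $b$ exactly when the dominance region of the intruder meets the perimeter. The dominance test is thus the first level of \eqref{eq:V}. Its failure for one defender on a convex target~\cite{SK} shows that chains longer than $N$ cannot be omitted.

\section{Computation}\label{sec:comp}

The supremum in \eqref{eq:V} runs over chains of unbounded length, so it is not yet an algorithm. We now compute the constraints on pairs directly, without listing chains or configurations.

\subsection{Finite Models}

Let the perimeter be a cycle of $m$ cells, so that configurations are integer sequences \eqref{eq:config} with $L=m$. The intruder moves in an arbitrary finite directed graph $(X,E)$. Each vertex $x$ has an $m$-periodic set $B(x)\subset\Z$, and an integer radius $R\ge0$ is given. In each round the intruder moves along an edge, and then every defender moves by at most one cell.

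A state $(x,s)$ is \emph{safe} if every $b\in B(x)$ is within $R$ of some $s_i$. Let $W(x)$ be the set of configurations from which the defenders can keep the state safe, initially and after every round, when the intruder starts at $x$. By Lemma~\ref{lem:sort}, the moves of the team are the changes $s\to s'$ with $|s_i'-s_i|\le1$ for all $i$. The set $W(x)$ is invariant under shifts of the index, and hence under adding $m$ to all terms.

We maintain integers $g_k(x,u)$, for $k,u\in\Z$, with the following intended meaning: if $s\in W(x)$ and $s_i\le u$, then $s_{i+k}\le g_k(x,u)$. Only the $Nm|X|$ entries with $0\le k<N$ and $0\le u<m$ are stored. The others are read and written through
\[
g_{k+N}(x,u)=g_k(x,u+m)=g_k(x,u)+m .
\]
The algorithm enforces three rules at each vertex $x$, all compatible with this periodicity:
\begin{align}
g_1(x,u)&\le b+R &&\text{for } b\in B(x)\text{ with }u<b-R,\label{eq:ra}\\
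g_k(x,u)&\le g_k(y,u+1)+1 &&\text{for } (x,y)\in E,\label{eq:rb}\\
g_{j+k}(x,u)&\le g_k\big(x,g_j(x,u)\big) &&\text{for all } j,k.\label{eq:rc}
\end{align}

\begin{algorithm}[h]
\caption{Winning region of $N$ defenders}\label{alg:table}
\begin{algorithmic}[1]
\State \textbf{Input}: $(X,E)$, $B$, $R$, $m$ and $N$
\State Mark all vertices live
\State $g_0(x,u)\gets u$, and $g_k(x,u)\gets u+m$ for $1\le k<N$
\While{one of \eqref{eq:ra}--\eqref{eq:rc} is violated at a live vertex $x$}
\State Lower its left side to the value of its right side
\If{the stored entry just changed satisfies $g_k(x,u)\le u-m$}
\State Mark as lost the vertex $x$ and every vertex from which $x$ can be reached
\EndIf
\EndWhile
\State \textbf{Return}: $g$ and the marks
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:table} can be run in $O(Nm^2|E|+N^2m^3|X|)$ operations. On termination, $W(x)$ is empty if and only if $x$ is lost. For live $x$,
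\begin{equation}\label{eq:W}
W(x)=\{s:\ s_{i+k}\le g_k(x,s_i)\ \text{for all }i,k\}.
\end{equation}
If $s\in W(x)$ and the intruder moves to $y$, a winning reply is
\begin{equation}\label{eq:reply}
s'_j=\min_{1\le i\le N}g_{j-i}(y,s_i+1).
\end{equation}
Both \eqref{eq:W} and \eqref{eq:reply} are evaluated in $O(N^2)$ operations.
\end{theorem}
\begin{proof}
\emph{Step 1: no winning configuration is discarded.} When $W(x)\ne\emptyset$, put
\[
\hat g_k(x,u)=\max\{s_k:\ s\in W(x),\ s_0\le u\}.
\]
This function has the same periodicity as $g$, is nondecreasing in $u$, and is at most the initial value of $g$. A member of $W(x)$ can be translated so that $u-m<s_0\le u$. Hence $\hat g_k(x,u)>u-m$ for $0\le k<N$. Note also that $W(y)\ne\emptyset$ for every successor $y$ of $x$.

The function $\hat g$ obeys the three rules. Take $s\in W(x)$ with $s_0\le u$.
\begin{itemize}
\item If $b\in B(x)$ and $u<b-R$, the term within $R$ of $b$ has index at least $1$. So $s_1\le b+R$, which gives \eqref{eq:ra}.
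\item If $(x,y)\in E$, a winning reply $s'\in W(y)$ has $s'_0\le u+1$ and $s_k\le s'_k+1$. This gives \eqref{eq:rb}.
\item Since $s_j\le\hat g_j(x,u)$, shifting the index by $j$ yields $s_{j+k}\le\hat g_k(x,\hat g_j(x,u))$. This gives \eqref{eq:rc}.
\end{itemize}
By induction on the passes of the loop, $g\ge\hat g$ at all vertices with $W(x)\neq\emptyset$. For rule \eqref{eq:rc}, the inductive step is
\[
g_k(x,g_j(x,u))\ge\hat g_k(x,g_j(x,u))\ge\hat g_k(x,\hat g_j(x,u))\ge\hat g_{j+k}(x,u),
\]
and for the other rules it is immediate. An entry can therefore fall to $u-m$ or below only where $W(x)=\emptyset$. In that case $W$ is also empty at every vertex from which $x$ is reachable. So lost vertices have $W(x)=\emptyset$, and ``$\subset$'' holds in \eqref{eq:W}.

\emph{Step 2: every remaining configuration wins.} For live $x$, let $W'(x)$ be the set of integer sequences with $s_{i+N}=s_i+m$ that satisfy the inequalities in \eqref{eq:W}. They are ordered, because
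\[
s_{i-1}\le g_{-1}(x,s_i)=g_{N-1}(x,s_i)-m\le s_i .
\]
They are also safe. Given $b\in B(x)$, take the largest $i$ with $s_i<b-R$. Then $b-R\le s_{i+1}\le b+R$ by \eqref{eq:ra}.

Let $s\in W'(x)$ and $(x,y)\in E$, so that $y$ is live. The expression minimized in \eqref{eq:reply} is $N$-periodic in $i$, so the minimum may be taken over all $i\in\Z$. Clearly $s'_{j+N}=s'_j+m$. Taking $i=j$ gives $s'_j\le s_j+1$. Rule \eqref{eq:rb} gives
\[
s'_j\ge\min_i g_{j-i}(x,s_i)-1\ge s_j-1 .
\]
If $i$ attains the minimum for $s'_j$, rule \eqref{eq:rc} gives
\[
s'_{j+k}\le g_{j+k-i}(y,s_i+1)\le g_k\big(y,g_{j-i}(y,s_i+1)\big)=g_k(y,s'_j).
\]
Thus $s'$ is a legal reply and lies in $W'(y)$. Repeating the reply keeps the state safe forever, so $W'(x)\subset W(x)$. Finally, the sequence $s_k=g_k(x,0)$ belongs to $W'(x)$ by \eqref{eq:rc}. Hence $W(x)\ne\emptyset$ for live $x$.

\emph{Step 3: running time.} Up to periodicity there are $O(Nm|E|+N^2m|X|)$ instances of the rules, since \eqref{eq:ra} is needed only for the smallest eligible $b$. Check each once. Afterwards, recheck only the instances whose right side may have changed. Each stored entry is lowered at most $2m$ times. An entry at $y$ occurs on the right of one instance of \eqref{eq:rb} per edge entering $y$. It is the inner term of $N$ instances of \eqref{eq:rc}, and the outer term of at most $Nm$ instances, which are found by scanning $j$ and $u$. Summing over the entries gives the stated bound. All marking takes $O(|X|+|E|)$ operations by backward search. By periodicity, \eqref{eq:W} and \eqref{eq:reply} involve $N^2$ distinct terms.
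\end{proof}

\begin{corollary}
The guarding game of~\cite{Fomin} is solvable in polynomial time when the protected region is an undirected cycle, for every directed or undirected robber region.
\end{corollary}
\begin{proof}
In that game the robber chooses a vertex, the cops are placed, and the sides alternate moves. The robber wins by entering an unoccupied protected vertex. Let $(X,E)$ be the robber region with loops added, let $B(x)$ represent the protected vertices reachable from $x$ in one move, and let $R=0$. The cops win if and only if every vertex is live. Since $m$ cops always win, it suffices to try $N\le m$.
\end{proof}

\subsection{Arbitrary Shapes}

Consider the simple-motion model with $(\X,d)$ compact, and write $V^{\nu}$ for the value at intruder speed $\nu$.\footnote{An unbounded exterior region can be cut off by a square that contains the target, the obstacles and $x_0$ in its interior. Projection onto the square does not increase speeds and preserves all breaches, so the value is unchanged.}
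Fix an integer $m\ge3$ and $\varepsilon\in(0,1)$, and put $\eta=L/m$ and $\delta=\varepsilon\nu\eta/2$. Choose a finite set $X\subset\X$ containing $x_0$ such that every point of $\X$ is within $d$-distance $\delta$ of $X$. Define a finite model by
\begin{align*}
E&=\{(x,y)\in X^2:\ d(x,y)\le\nu\eta\},\\
B(x)&=\{j\in\Z:\ d(x,\gamma(b))\le\nu\eta\text{ for some }b\in[j\eta,(j+1)\eta]\}.
\end{align*}
Let $R^*$ be the least integer $R\ge0$ for which the configuration $(\lfloor s_i/\eta\rfloor)_i$ belongs to $W(x_0)$. Note that $R^*\le m$.

\begin{theorem}\label{thm:approx}
The estimate $\hat V=\eta R^*$ satisfies
\begin{equation}\label{eq:sandwich}
V^{(1-\varepsilon)\nu}(s)-2\eta\ \le\ \hat V\ \le\ V^{\nu}(s)+2\eta ,
\end{equation}
and $\hat V\to V^\nu(s)$ as $m\to\infty$ and $\varepsilon\to0$. Suppose that $\X$ is a polygonal domain with $n$ vertices and Euclidean diameter $D$, and that the perimeter is one of its boundary components. Then $X$ can be chosen so that $\hat V$ is computed with a number of real arithmetic operations and square roots that is polynomial in $N$, $n$, $m$, $1/\varepsilon$ and $D/(\nu L)$.
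\end{theorem}
\begin{proof}
For the right inequality, let $\sigma$ be the strategy \eqref{eq:sigma} with $r=V^\nu(s)$. Interpolate a discrete play $x_0,x_1,\dots$ by fixed shortest paths, each traversed in time $\eta$. Let $h_a$ be the resulting history after $a$ rounds. Put the discrete defenders at $\lfloor\sigma_i(h_a)/\eta\rfloor$. They move by at most one cell per round.

Suppose that $j\in B(x_a)$, with witness $b$. The history $h_a$ can be extended to reach $\gamma(b)$ in time $\eta$. Hence $|\sigma_i(h_a)-b|\le V^\nu(s)+\eta$ for some $i$. After rounding, that defender is within $V^\nu(s)/\eta+2$ cells of $j$. This bounds $R^*$.

For the left inequality, let $\omega$ have speed at most $(1-\varepsilon)\nu$. For $a\ge1$, let $x_a\in X$ be a point within $\delta$ of $\omega(a\eta)$, chosen by a fixed rule. Then
\[
d(x_a,x_{a+1})\le(1-\varepsilon)\nu\eta+2\delta=\nu\eta,
\]
so $(x_a)$ is a discrete play. Let $s^0$ be the rounded initial configuration and $s^1,s^2,\dots$ the replies \eqref{eq:reply} for radius $R^*$. The reply $s^a$ is known at time $a\eta$. Put $\theta_i=s_i-\eta s_i^0\in[0,\eta)$. Defender $i$ waits until time $\eta$. For $a\ge1$, it moves during $[a\eta,(a+1)\eta]$ at constant speed from $\eta s_i^{a-1}+\theta_i$ to $\eta s_i^a+\theta_i$.

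Suppose that $\omega(t)=\gamma(b)$ with $t\in[a\eta,(a+1)\eta]$ and $a\ge0$. Then $d(x_a,\gamma(b))\le\nu\eta$, so $j=\lfloor b/\eta\rfloor\in B(x_a)$. Hence $|s_i^a-j|\le R^*$ for some $i$. At time $t$ that defender is within $\eta$ of $\eta s_i^a+\theta_i$, which is within $\eta R^*+\eta$ of $b$. This proves \eqref{eq:sandwich}.

Replaying the histories of a chain at $1-\varepsilon$ times their speed divides all durations and all distances $\rho$ by $1-\varepsilon$. The margin of each fixed chain is continuous under this change. So \eqref{eq:V} gives $\liminf_{\varepsilon\to0}V^{(1-\varepsilon)\nu}(s)\ge V^\nu(s)$, and convergence follows from \eqref{eq:sandwich}.

A polygonal domain can be divided into $O(n)$ triangles. Divide each into $\lceil D/\delta\rceil^2$ similar triangles, and take their vertices together with $x_0$. This gives
\[
|X|=O\Big(n\big(1+Dm/(\varepsilon\nu L)\big)^2\Big).
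\]
Shortest-path distances between points, and from a point to a boundary segment, are computed in polynomial time with visibility graphs. It remains to run Algorithm~\ref{alg:table} for $R=0,\dots,m$.
\end{proof}

We claim no rate of convergence to $V^\nu(s)$ at a fixed speed. The tolerance in speed is natural, because the value can be discontinuous in $\nu$ (Section~\ref{sec:fast}).

\section{Team Composition}\label{sec:team}

\subsection{Minimum Team Size}

We now answer Problem~2. Fix $r\ge0$, and assume that at least one attack exists. Let $N^*$ be the least $N$ for which the defenders win from some initial configuration, or $\infty$ if there is none. For attacks $p=(h_p,b_p)$ and $q=(h_q,b_q)$, write
\[
p\prec q\quad\Longleftrightarrow\quad b_q-b_p>2r+\rho(h_p,h_q),
\]
and write $p+\ell L=(h_p,b_p+\ell L)$ for $\ell\in\Z$.

\begin{definition}
A \textbf{closed chain} with $k\ge1$ steps and $\ell$ turns is a sequence of attacks $p_0\prec p_1\prec\dots\prec p_k=p_0+\ell L$. Necessarily $\ell\ge1$.
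\end{definition}

\begin{theorem}\label{thm:size}
The minimum team size is $N^*=\lceil\,\sup k/\ell\,\rceil$, where the supremum is over all closed chains.
\end{theorem}
\begin{proof}
Suppose that a closed chain starting at $p_0=(h,b)$ has $k>N\ell$, and let $s$ be any configuration of $N$ defenders. Concatenate $n$ translates of the closed chain. This gives a chain of length $nk+1$ from $p_0$ to $p_0+n\ell L$, whose middle terms in \eqref{eq:J} all exceed $r$. Fix $i$ with $s_i<b-r-|h|$. Since $k/N>\ell$, for large $n$ we have
\[
s_{i+nk+1}\ge s_i+\lfloor nk/N\rfloor L>b+n\ell L+r+|h|.
\]
Thus $V(s)>r$, and the defenders lose.

Conversely, suppose that $k\le N\ell$ for all closed chains. Fix an attack $p_0$. For each attack $p$, define
\[
\phi(p)=\sup\{k-N\ell:\ k\ge1,\ \ell\in\Z,\ p_0\prec p_1\prec\dots\prec p_k=p+\ell L\}.
\]
The set is nonempty, since $p_0\prec p+\ell L$ for large $\ell$. To bound it, choose $\ell'$ with $p\prec p_0+\ell'L$. Appending $p_0+(\ell+\ell')L$ produces a closed chain, so $k+1\le N(\ell+\ell')$. Hence $\phi(p)$ is an integer. The definition gives
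\[
\phi(p+L)=\phi(p)+N,\qquad p\prec q\ \Rightarrow\ \phi(q)\ge\phi(p)+1 .
\]

For $1\le i\le N$, let defender $i$ stay still if no attack has $\phi(p)=i$. Otherwise let it follow
\[
\psi_i(h)=\inf\{b_p+r+\rho(h_p,h):\ \phi(p)=i\}.
\]
If $\phi(q)=i$, no attack $p$ in this infimum satisfies $p\prec q$, and $p=q$ is allowed. Hence $b_q-r\le\psi_i(h_q)\le b_q+r$. In particular $\psi_i$ is finite and $1$-Lipschitz. Every attack has a translate $q$ with $1\le\phi(q)\le N$. The team therefore wins from the initial positions $\psi_i(o)$.
\end{proof}

In the simple-motion model, $N^*$ can be read from the shape up to a factor of two. Call $(b,b')$ a \emph{shortcut} if $b'-b>2r+d(\gamma(b),\gamma(b'))/\nu$. Let $H$ be the supremum of the lengths $k$ of sequences $0\le b_1<\dots<b_k<L$ in which all consecutive pairs are shortcuts.

\begin{corollary}
In the simple-motion model, $\lceil H/2\rceil\le N^*\le H$.
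\end{corollary}
\begin{proof}
Clearly $N^*\ge1$. Given such a sequence with $k\ge2$, let the intruder visit its points in order, along shortest paths and at full speed. This gives attacks $p_1\prec\dots\prec p_k$. Summing the shortcut inequalities yields
\[
2r+\rho(h_{p_1},h_{p_k})<b_k-b_1<b_1+2L-b_k .
\]
So $p_k\prec p_1+2L$, and Theorem~\ref{thm:size} gives $N^*\ge k/2$.

If $H<\infty$, divide $[0,L)$ into $H$ classes according to the greatest length of a sequence ending at the point. No class $A$ contains a shortcut. As in the preceding proof, one defender guards $A$ by standing at $\inf_{b\in A}\big(b+r+d(\gamma(b),x)/\nu\big)$ when the intruder is at $x$.
\end{proof}

\subsection{Unequal Speeds}\label{sec:hetero}

Suppose that defender $i$ has speed limit $v_i=v_{i+N}>0$, and that the track is too narrow for overtaking. Thus $s_i(t)\le s_{i+1}(t)$ is now a constraint on the individual defenders. Fix $r\ge0$.

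A \emph{test} is a tuple $(h;i,u;j,w)$ of one of the two forms
\[
(h;\,i,\,b-r;\,i+1,\,b+r)\ \text{ with } b\in B(h),\qquad (h;\,i,\,u;\,i-1,\,u)\ \text{ with } u\in\R .
\]
The team \emph{fails} the test if $s_i(|h|)<u$ and $s_j(|h|)>w$ when $h$ is played. Failing a test of the first form means missing a breach. Failing one of the second form means violating the order.

A sequence of tests $(h_a;i_a,u_a;j_a,w_a)$, $1\le a\le k$, is \emph{linked} if
\[
s_{i_1}+v_{i_1}|h_1|<u_1,\qquad j_a=i_{a+1},\qquad w_a+v_{j_a}\rho(h_a,h_{a+1})<u_{a+1}\quad(1\le a<k).
\]

\begin{theorem}\label{thm:hetero}
Defenders that cannot overtake win from $s$ if and only if every linked sequence satisfies $s_{j_k}\le w_k+v_{j_k}|h_k|$. In particular, their winning region is an intersection of conditions that each involve at most two defenders.
\end{theorem}
\begin{proof}
Suppose that a linked sequence violates the inequality. As in Lemma~\ref{lem:intruder}, the intruder keeps a block $p,\dots,q$ and follows the common part of its histories. The invariant is now
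\[
s_{i_p}(t)+v_{i_p}(|h_p|-t)<u_p,\qquad s_{j_q}(t)-v_{j_q}(|h_q|-t)>w_q .
\]
It holds initially and is preserved by the speed limits. At the first time $t=\tau(h_a,h_{a+1})$ with $p\le a<q$, we have
\[
w_a+v_{j_a}(|h_a|-t)<u_{a+1}-v_{j_a}(|h_{a+1}|-t).
\]
The position $s_{j_a}(t)$ is above the left side or below the right side. Accordingly, the invariant holds for the block $p,\dots,a$ or for the block $a+1,\dots,q$. Eventually one test remains, and the team fails it. Since the order cannot be violated, the test has the first form, and $P>r$.

Conversely, suppose that all linked sequences satisfy the inequality. Let $\sigma_j(h)$ be the infimum of $s_j+v_j|h|$ and of all numbers $w_k+v_j\rho(h_k,h)$ over linked sequences with $j_k=j$. Then $\sigma_j(o)=s_j$, the function $\sigma_j$ is $v_j$-Lipschitz, and $\sigma_{j+N}=\sigma_j+L$.

Let $(h;i,u;j,w)$ be a test with $\sigma_i(h)<u$. The test is either linked by itself or extends a linked sequence, so $\sigma_j(h)\le w$. Hence no test is failed. Tests of the second form, with $u$ decreasing to $\sigma_i(h)$, give $\sigma_{i-1}\le\sigma_i$. Tests of the first form give $P\le r$, as at the end of the proof of Lemma~\ref{lem:defender}.

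For the last statement, note that the condition attached to any one sequence of tests involves only the initial positions $s_{i_1}$ and $s_{j_k}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Faster Intruder}\label{sec:fast}

As a check, we recover a known threshold. Take simple motion with $\nu>1$ and $0<2r<L$. Let the intruder run along the perimeter at full speed, and let $h_y$ be its history on reaching the unwrapped position $y$. Then $\rho(h_y,h_{y'})=|y-y'|/\nu$, and $(h_y,y+nL)$ is an attack for every $n\in\Z$. Two kinds of step increase the order $\prec$:
\begin{align*}
(y,n)&\to(y+a,\,n) &&\text{if } a>2r\nu/(\nu-1),\\
(y,n)&\to(y-a',\,n+1) &&\text{if } 0\le a'<(L-2r)\nu/(\nu+1).
\end{align*}
A sequence of $f$ steps of the first kind followed by $\ell$ of the second is closed when $fa=\ell a'$. Its ratio of steps to turns is $1+a'/a$. Theorem~\ref{thm:size} therefore gives
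\[
N^*\ \ge\ 1+\frac{(L-2r)(\nu-1)}{2r(\nu+1)},
\]
which is the threshold of Otte and Gro{\ss}~\cite{OG}.

For $N=1$ it follows that $V^\nu=L/2$ whenever $\nu>1$. On a convex target with $\nu=1$, a defender that starts at the projection of the intruder can follow that projection, so $V^1=0$. This is the discontinuity mentioned after Theorem~\ref{thm:approx}.

\subsection{Concave Perimeter}

Let the intruder move inside a square courtyard of side $1$, with $\nu=1$ and $r=0$. The corners are at the positions $0,1,2,3$. Put $a=1/10$, and let the intruder visit the positions $-a$, $a$, $2-a$, $2+a$ along straight segments.

The three legs take the times $\sqrt2\,a$, $\sqrt2(1-a)$ and $\sqrt2\,a$. These are less than the gaps $2a$, $2-2a$ and $2a$. Their sum $\sqrt2(1+a)$ is less than the remaining gap $2-2a$. The four attacks thus form a closed chain with one turn, and $N^*\ge4$. The general bound of~\cite{Abel} for equal speeds gives three here. Four defenders win by following the projections of the intruder onto the four sides, so $N^*=4$.

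\section{Conclusion}

For identical defenders on a closed perimeter who observe the intruder and are not consumed, the value of the game is the supremum of the margins of chains of attacks, or zero if no margin is positive. This holds for every shape and every intruder dynamics. The value depends on the configuration only through pairs of defenders. As a result, finite models can be solved, and polygonal simple-motion games approximated, in time polynomial in the team size. Closed chains give the exact number of defenders required.

The method relies on an order among the defenders that their dynamics preserve. It does not cover defenders with inertia, or defenders of unequal speeds that may overtake. With several intruders, the algorithm runs on their joint state space, and it does not give the optimal number of breaches when a perfect defense is impossible.

\end{document}
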